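\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\overline{\mathbf{X}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\So}{\mathbf{S}}
\newcommand{\Un}{\mathbf{U}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Componentwise Spatiotemporal Tube Control for\\ Temporal Reach-Avoid-Stay Tasks: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Das, Basu and Jagtap that a closed-form feedback keeps the output of an unknown MIMO system inside a spatiotemporal tube (STT), and so fulfills a temporal reach-avoid-stay task. The system is control-affine, lower triangular and locally Lipschitz, and its gain matrices have uniformly positive definite symmetric parts. Its order and dimension are arbitrary, and it starts strictly inside the tube and the auxiliary funnels. The proof consists of one completion of the square and one induction, and never has to show that a Lyapunov function decreases. It covers square-integrable disturbances, where the original statement assumes bounded ones, and the exponent two cannot be lowered. The diagonal gain of the feedback is read componentwise. This reading is needed: with the scalar denominator printed in the original paper, the theorem fails for a planar integrator.
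\end{abstract}

\section{Introduction}

An autonomous system is often required to arrive in a target set at a given time and to keep clear of moving obstacles on the way. Symbolic control \cite{Tabuada}, control barrier functions (CBFs) \cite{Ames} and Hamilton-Jacobi reachability \cite{Bansal} all give guarantees for tasks of this kind. In their standard forms, however, they need a model of the dynamics.

Funnel control \cite{IRS} and prescribed performance control \cite{BR08} instead use gains that grow as an error approaches a prescribed boundary. Bechlioulis and Rovithakis \cite{BR14} obtained an approximation-free controller for pure-feedback systems by placing one funnel around each intermediate control. Mehdifar et al.\ \cite{Mehdifar} developed this design for MIMO systems with coupled output constraints.

Das, Basu and Jagtap \cite{DBJ} apply the design to temporal reach-avoid-stay (T-RAS) tasks. From samples of the obstacles they compute a moving box, called a spatiotemporal tube (STT), that joins the initial set to the target. Their main result \cite[Theorem 4.1]{DBJ} is that a closed-form feedback keeps the output in this box and thus solves the task. Their proof, like that of \cite{BR14}, is a threshold argument. At each stage it finds a level above which a Lyapunov function decreases, deduces a time-independent bound, and converts that bound into a distance from the boundary. The same staged scheme is used in later work \cite{MAS}.

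Alternatively, such feedback laws can be studied as barrier methods. Namerikawa et al.\ \cite{Namerikawa} relate prescribed performance control to the gradient of a reciprocal CBF, for relative degree one. Lanza et al.\ \cite{Lanza} reach any relative degree, for a different controller and ball-shaped funnels, through a CBF inequality and further lemmas on the auxiliary errors. A brief threshold proof is available for first-order systems with a scalar input gain \cite[Theorem 1]{BGM}.

In this paper, we remove the threshold argument. The task has a finite horizon, so the transformed errors may grow, provided that they do not blow up. Completing a square bounds their growth by the energy of a single remainder term, and finite energy passes from each stage to the next. This proves the theorem for every order and dimension, for locally Lipschitz dynamics whose gain matrices have uniformly positive definite symmetric parts, and for all square-integrable disturbances (Theorem \ref{th:main}). The only result we quote is the existence and continuation theorem for ordinary differential equations.

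Two details of the feedback in \cite{DBJ} must be corrected for any proof to exist. The denominator $1-e^\top e$ of its diagonal gain has to be read componentwise, as $1-e_i^2$, and the initial inequalities for the auxiliary funnels have to be strict. Remark \ref{rem:reading} and Section \ref{sec:literal} explain why. For completeness, Section \ref{sec:tube} also proves the sampling certificate that supplies the tube.

The ingredients are known. The controller is that of \cite{DBJ}, and bounding the intermediate controls and their derivatives one after another is the idea of \cite{BR14}. Writing the normalized error as a hyperbolic tangent is standard; see, for example, \cite{Trakas}. Completing the square is the nonlinear damping estimate \cite{KKK}. Lyapunov functions that are allowed to grow belong to the theory of forward completeness \cite{AS}, and finite-horizon funnel margins appear in \cite{HR}. Our contribution is the short argument that results from combining them.

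\section{Preliminaries and Problem Formulation}

\subsection{Notation}

We write $[a;b]$ for the integers from $a$ to $b$, $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, and $\diag(d_i)$ for the diagonal matrix with entries $d_1,\dots,d_n$. The function $\tanh$ acts on vectors componentwise. The Lebesgue spaces on an interval $I$ are $L^p(I)$. A solution of a differential equation is a locally absolutely continuous function that satisfies it almost everywhere, and relations between derivatives are meant almost everywhere.

\subsection{System Definition}

We study the system
\begin{equation}\label{eq:sys}
\dot x_k=f_k(z_k)+g_k(z_k)x_{k+1}+w_k(t),\quad k\in[1;N],\qquad x_{N+1}:=u,\qquad y=x_1,
\end{equation}
where
\begin{itemize}
\item $x_1,\dots,x_N\in\R^n$ are the states, and the output $y$ lies in a set $\Y\subseteq\R^n$,
\item $z_k=(x_1,\dots,x_k)\in\X_k:=\Y\times\R^{n(k-1)}$, and $x:=z_N$,
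\item $u\in\R^n$ is the input, and $w_k(t)\in\R^n$ is an unknown measurable disturbance.
\end{itemize}
Neither the task nor the controller of \cite{DBJ} involves a constraint set for $x_2,\dots,x_N$, so these states range over $\R^n$. The two assumptions on the dynamics are those of \cite{DBJ}.

\begin{assumption}\label{as:lip}
The unknown maps $f_k:\X_k\to\R^n$ and $g_k:\X_k\to\R^{n\times n}$ are locally Lipschitz.
\end{assumption}

\begin{assumption}\label{as:pd}
There are constants $\underline g_k>0$ such that $v^\top g_k(z)v\ge\underline g_k\norm{v}^2$ for all $z\in\X_k$ and $v\in\R^n$.
\end{assumption}

The matrices $g_k$ need not be symmetric. We use the following textbook result.

\begin{lemma}[{\cite[Section I.5]{Hale}}]\label{lem:ode}
Let $\Omega$ be relatively open in $[0,t_c]\times\R^m$, let $h:\Omega\to\R^m$ be locally Lipschitz, let $w\in L^1([0,t_c])$, and let $(0,x^0)\in\Omega$. Then $\dot x=h(t,x)+w(t)$, $x(0)=x^0$, has a unique maximal solution with graph in $\Omega$. If this graph lies in a compact subset of $\Omega$, the solution is defined on all of $[0,t_c]$.
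\end{lemma}

\subsection{Problem Formulation}

\begin{definition}[T-RAS task]\label{def:tras}
Fix a time $t_c>0$, unsafe sets $\Un(t)\subseteq\Y$, an initial set $\So\subseteq\Y\setminus\Un(0)$ and a target $\T\subseteq\Y\setminus\Un(t_c)$. The output fulfills the task if $y(0)\in\So$, $y(t_c)\in\T$, and $y(t)\in\Y\setminus\Un(t)$ throughout $[0,t_c]$.
\end{definition}

\begin{problem}
Find an explicit feedback, independent of $f_k$, $g_k$ and $w_k$, under which \eqref{eq:sys} has a solution on $[0,t_c]$ whose output fulfills the task.
\end{problem}

\begin{definition}[STT]\label{def:stt}
Let $\gamma_{i,L}<\gamma_{i,U}$, $i\in[1;n]$, be $C^1$ functions on $[0,t_c]$. The moving box $\Gamma(t)=\prod_{i=1}^n[\gamma_{i,L}(t),\gamma_{i,U}(t)]$ is an STT for the task if
\begin{equation}\label{eq:stt}
\Gamma(0)\subseteq\So,\qquad \Gamma(t_c)\subseteq\T,\qquad \Gamma(t)\subseteq\Y\setminus\Un(t)\quad\text{for all }t\in[0,t_c].
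\end{equation}
\end{definition}

By \eqref{eq:stt}, an output that remains in an STT on $[0,t_c]$ fulfills the task.

\section{Sampling-based Spatiotemporal Tubes Construction}\label{sec:tube}

This section recalls how \cite{DBJ} obtains an STT from finitely many constraints. Section \ref{sec:control} does not depend on it and applies to any STT.

Suppose here that $\Y=\prod_i[\Y_{i,L},\Y_{i,U}]$. Choose boxes $\hat\So\subseteq\So$ and $\hat\T\subseteq\T$, and minimum widths $\gamma_{i,d}>0$. Each boundary curve is a linear combination of given $C^1$ basis functions. Put
\begin{align*}
A(t)&=\max_i\max\{\Y_{i,L}-\gamma_{i,L}(t),\ \gamma_{i,U}(t)-\Y_{i,U},\ \gamma_{i,L}(t)-\gamma_{i,U}(t)+\gamma_{i,d}\},\\
B(t,y)&=\min_i\min\{y_i-\gamma_{i,L}(t),\ \gamma_{i,U}(t)-y_i\}.
\end{align*}
Fix $\delta>0$. Let $\mathcal T$ be a finite $\delta$-net of $[0,t_c]$, and let $\mathcal W$ be a finite $\delta$-net of $\W=\{(t,y):t\in[0,t_c],\ y\in\Un(t)\}$. That is, each point of either set is within distance $\delta$ of a sample. In \cite{DBJ}, $\mathcal T$ consists of the times occurring in $\mathcal W$, which form a $\delta$-net if no $\Un(t)$ is empty. The scenario optimization program (SOP), in the basis coefficients and a scalar $\eta$, is
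\begin{equation}\label{eq:sop}
\min\ \eta\quad\text{s.t.}\quad \Gamma(0)=\hat\So,\quad \Gamma(t_c)=\hat\T,\quad A\le\eta\ \text{on }\mathcal T,\quad B\le\eta\ \text{on }\mathcal W.
\end{equation}
The further slack variables $\eta_i\le\eta$ of \cite{DBJ} have been set equal to $\eta$, which loses no feasible tube.

\begin{assumption}\label{as:tube}
The curves $\gamma_{i,L}$ and $\gamma_{i,U}$ admit Lipschitz constants $\mathcal L_L>0$ and $\mathcal L_U>0$ on $[0,t_c]$.
\end{assumption}

\begin{theorem}[{cf.\ \cite[Theorem 3.1]{DBJ}}]
Consider a feasible point of \eqref{eq:sop} that satisfies Assumption \ref{as:tube}, and let $\mathcal L=\max\{\mathcal L_L+\mathcal L_U,\mathcal L_L+1,\mathcal L_U+1\}$. If $\eta+\mathcal L\delta\le0$, then $\Gamma$ is an STT.
\end{theorem}

\begin{proof}
Let $\ell=\max\{\mathcal L_L,\mathcal L_U\}$. Maxima and minima preserve a common Lipschitz constant. Thus $A$ is $\mathcal L$-Lipschitz and, by Cauchy-Schwarz, $B$ has Lipschitz constant $\sqrt{1+\ell^2}<1+\ell\le\mathcal L$. Comparison with a nearest sample gives $A\le0$ on $[0,t_c]$ and $B<0$ on $\W$. The first inequality yields $\gamma_{i,L}<\gamma_{i,U}$ and $\Gamma(t)\subseteq\Y$. The second yields $\Gamma(t)\cap\Un(t)=\emptyset$, because $B(t,\cdot)\ge0$ on $\Gamma(t)$. The endpoint conditions are part of \eqref{eq:sop}.
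\end{proof}

\begin{remark}
This is the argument of \cite{DBJ} in condensed form. The only addition is the strict inequality $B<0$, which prevents the closed tube from touching an obstacle.
\end{remark}

\section{Controller Design}\label{sec:control}

Stage $k$ of the controller keeps $x_k$ in a box with center $r_k$, whose half-widths form a diagonal matrix $D_k(t)$. Each stage supplies the center for the next one.

\medskip\noindent\textbf{Stage $1$:} The box is the STT, so
\[
r_{1,i}=\tfrac12(\gamma_{i,U}+\gamma_{i,L}),\qquad D_1=\tfrac12\diag(\gamma_{i,U}-\gamma_{i,L}).
\]

\noindent\textbf{Stage $k$} ($k\in[2;N]$)\textbf{:} The box is a funnel around $r_k$, with
\[
D_k(t)=\diag\big((p_{k,i}-q_{k,i})\exp(-\mu_{k,i}t)+q_{k,i}\big),\qquad p_{k,i}>q_{k,i}>0,\quad\mu_{k,i}\ge0.
\]

At every stage $k\in[1;N]$, the normalized error, the transformed error and the diagonal gain are
\begin{equation}\label{eq:err}
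e_k=D_k^{-1}(x_k-r_k),\qquad
\varepsilon_{k,i}=\ln\frac{1+e_{k,i}}{1-e_{k,i}},\qquad
\xi_k=D_k^{-1}\diag\Big(\frac{2}{1-e_{k,i}^2}\Big).
\end{equation}
With arbitrary constants $\kappa_k>0$, the feedback is
\begin{equation}\label{eq:law}
r_{k+1}=-\kappa_k\xi_k\varepsilon_k,\quad k\in[1;N],\qquad u=r_{N+1}.
\end{equation}
The initial half-widths are chosen so that
\begin{equation}\label{eq:init}
|x_{k,i}(0)-r_{k,i}(0)|<p_{k,i},\qquad k\in[2;N],\ i\in[1;n].
\end{equation}
If $y(0)$ is interior to $\Gamma(0)$, this can be done for $k=2,\dots,N$ in turn, since $r_k$ involves only the earlier stages.

\begin{remark}\label{rem:reading}
In \cite{DBJ} the denominator of $\xi_k$ is printed as $1-e_k^\top e_k$, which agrees with \eqref{eq:err} for $n=1$. For $n\ge2$, the formula for $\dot\varepsilon_k$ used there requires the componentwise denominators, and Section \ref{sec:literal} shows that the scalar version of the theorem is false. Condition \eqref{eq:init} is printed with $\le$, but equality leaves the feedback undefined at $t=0$. Finally, for $k\ge2$ we have moved a factor $2$ from $\xi_k$ into the arbitrary constant $\kappa_k$.
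\end{remark}

\begin{theorem}\label{th:main}
Let \eqref{eq:sys} satisfy Assumptions \ref{as:lip} and \ref{as:pd}, and let each $w_k$ be bounded or, more generally, belong to $L^2([0,t_c])$. Let $\Gamma$ be an STT, let $y(0)$ be interior to $\Gamma(0)$, and let \eqref{eq:init} hold. Then, under the feedback \eqref{eq:err}--\eqref{eq:law}, the system has a unique solution on $[0,t_c]$, the state and input are bounded, and
\begin{equation}\label{eq:inside}
\gamma_{i,L}(t)<y_i(t)<\gamma_{i,U}(t),\qquad t\in[0,t_c],\ i\in[1;n].
\end{equation}
In particular, the output fulfills the T-RAS task.
\end{theorem}

\begin{proof}
We reduce the claim to boundedness of the transformed errors, estimate their growth, and conclude by induction.

\medskip\noindent\textit{\underline{Step $(i)$}: Reduction.}
The feedback is defined and $C^1$ on the relatively open set $\Omega$ of those $(t,x)\in[0,t_c]\times\R^{nN}$ for which $e_1,\dots,e_N$, computed in turn, lie in $(-1,1)^n$. By hypothesis $(0,x(0))\in\Omega$. Let $x$ be the maximal solution given by Lemma \ref{lem:ode}, and let $I\subseteq[0,t_c]$ be its interval. We can rewrite \eqref{eq:err} as
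\begin{equation}\label{eq:inv}
x_k=r_k+D_k\tanh(\varepsilon_k/2),\qquad \xi_k=D_k^{-1}\diag(1+\cosh\varepsilon_{k,i}).
\end{equation}
Hence $\xi_k$ and $r_{k+1}$ are $C^1$ functions of $(t,\varepsilon_k)$ on all of $[0,t_c]\times\R^n$, and $(t,\varepsilon_1,\dots,\varepsilon_N)\mapsto(t,x)$ maps $[0,t_c]\times\R^{nN}$ continuously onto $\Omega$. It therefore suffices to show that every $\varepsilon_k$ is bounded on $I$. Indeed, the graph of $x$ then lies in a compact subset of $\Omega$, so $I=[0,t_c]$ and $x,u$ are bounded, while \eqref{eq:inside} is the condition $e_1\in(-1,1)^n$.

\medskip\noindent\textit{\underline{Step $(ii)$}: Completing the square.}
Differentiating the first formula in \eqref{eq:inv} gives $\dot x_k=\dot r_k+\dot D_ke_k+\xi_k^{-1}\dot\varepsilon_k$. By \eqref{eq:sys} and \eqref{eq:law},
\begin{equation}\label{eq:dyn}
\dot\varepsilon_k=\xi_k(\Phi_k-\kappa_kg_k\xi_k\varepsilon_k),\qquad
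\Phi_k:=f_k+g_k\,(x_{k+1}-r_{k+1})+w_k-\dot r_k-\dot D_ke_k,
\end{equation}
where $f_k$ and $g_k$ are evaluated at $z_k$. Put $v=\xi_k\varepsilon_k$ and $c_k=\kappa_k\underline g_k$. Since $\xi_k$ is symmetric, Assumption \ref{as:pd} gives
\begin{equation}\label{eq:energy}
\frac{d}{dt}\norm{\varepsilon_k}^2\le2v^\top\Phi_k-2c_k\norm{v}^2\le\frac{\norm{\Phi_k}^2}{2c_k}.
\end{equation}

\medskip\noindent\textit{\underline{Step $(iii)$}: Induction.}
Suppose that $r_1,\dots,r_k$ are bounded on $I$ and that $\dot r_k\in L^2(I)$. This holds for $k=1$.

Every difference $x_j-r_j$ is bounded on $I$: it equals $D_je_j$ for $j\le N$ and vanishes for $j=N+1$. So $x_2,\dots,x_k$ are bounded, and $x_1$ lies in the compact set $\bigcup_{t\in[0,t_c]}\Gamma(t)\subseteq\Y$. By continuity $f_k(z_k)$ and $g_k(z_k)$ are bounded, and hence $\Phi_k\in L^2(I)$.

Integrating \eqref{eq:energy} shows that $\varepsilon_k$ is bounded. So are $\xi_k$ and $r_{k+1}$, and \eqref{eq:dyn} gives $\dot\varepsilon_k\in L^2(I)$. As $r_{k+1}$ is a $C^1$ function of $(t,\varepsilon_k)$, which stays in a compact set, the chain rule gives $\dot r_{k+1}\in L^2(I)$. This is the hypothesis for $k+1$. Thus $\varepsilon_1,\dots,\varepsilon_N$ are all bounded.
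\end{proof}

\begin{remark}
If the symmetric part of some $g_k$ is uniformly negative definite, take $\kappa_k<0$. The proof is unchanged, since it uses the sign only through $v^\top\kappa_kg_kv\ge c_k\norm{v}^2$ with $c_k>0$.
\end{remark}

\begin{remark}\label{rem:global}
Of the conditions \eqref{eq:stt}, the proof of \eqref{eq:inside} uses only $\Gamma(t)\subseteq\Y$. Suppose that the curves are $C^1$ on $[0,\infty)$, with $\gamma_{i,L}<\gamma_{i,U}$ and $\Gamma(t)\subseteq\Y$ there, and that each $w_k$ is locally square-integrable. The proof then applies on every finite horizon. By uniqueness, the solution exists and its output stays strictly inside the tube for all $t\ge0$. Appendix A treats bounds that are uniform in time.
\end{remark}

\section{Case Study}

We examine two limits of Theorem \ref{th:main}: (i) the form of the gain, and (ii) the class of disturbances. In both, $N=1$, $f_1=0$, $\kappa_1=1$, $t_c=1$, $\Y=[-2,2]^n$, $\Un(t)=\{(2,\dots,2)\}$ and $\So=\T=\Gamma(t)=[-1,1]^n$. This tube solves \eqref{eq:sop} for the basis $\{1,t\}$, with $\hat\So=\So$, $\hat\T=\T$, $\gamma_{i,d}=1$ and $\eta=-1$. Here $e_1=x$, and we write $\varepsilon(x)$ for $\varepsilon_1$.

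\subsection{Planar Integrator with the Scalar Denominator}\label{sec:literal}

Let $n=2$ and $w_1=0$. Read literally, the feedback of \cite{DBJ} is
\[
u=-\frac{2\varepsilon(x)}{1-\norm{x}^2}.
\]
Let $g_1$ be the identity and $x(0)=(4/5,4/5)$, an interior point of the tube. Then $x=(a,a)$, where
\[
\dot a=\frac{2}{2a^2-1}\ln\frac{1+a}{1-a}\ge2\ln9>4\qquad\text{for }4/5\le a<1.
\]
The output reaches the corner $(1,1)$ before $t=1/20$. The feedback is defined only within the open square, and both of its components are positive near that corner. Hence the solution cannot be continued.

Starting inside the unit disc does not repair the statement. Take
\[
g_1=\begin{bmatrix}1&-20\\20&1\end{bmatrix},\qquad b=\begin{bmatrix}3/5\\4/5\end{bmatrix},\qquad\text{so that}\quad b^\top g_1\varepsilon(b)=\frac{83\ln4-56\ln9}{5}<0.
\]
Assumption \ref{as:pd} holds with $\underline g_1=1$, and the smooth field $-2g_1\varepsilon(x)$ crosses the unit circle outwards at $b$. Start on its orbit shortly before $b$. The closed loop follows the same orbit at least as fast, so it reaches $b$ before $t_c$. Near $b$, every solution satisfies
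\[
\frac{d}{dt}\big(1-\norm{x}^2\big)^2=8x^\top g_1\varepsilon(x)<0.
\]
A continuation beyond $b$ would therefore make a square negative.

\subsection{Scalar Integrator with an Unbounded Disturbance}

Let $n=1$ and $g_1=1$, and use the feedback \eqref{eq:law}. For $t\in[0,1)$, put $s=\sqrt{1-t}$ and
\[
w_1(t)=\frac1{2s}+\frac{2}{s(2-s)}\ln\frac{2-s}{s}.
\]
Along $x=1-s$, the first term is $\dot x$ and the second is $-u$. Thus $x=1-s$ is the closed-loop solution from $x(0)=0$, and it reaches the boundary at $t=1$ with unbounded input. Since $0\le w_1\le\big(\frac12+2\ln(2/s)\big)/s$, we have $w_1\in L^p([0,1])$ for every $1\le p<2$. So $L^2$ cannot be replaced by any of these spaces in Theorem \ref{th:main}.

\subsection*{Discussion and Comparison}

Table \ref{tab:comp} lists the closest proofs. Only \cite{DBJ} concerns the same theorem, and the other works treat related controllers.

\begin{table}[h]
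\centering\small
\caption{How contact with the boundary is excluded}\label{tab:comp}
\begin{tabular}{lll}
\toprule
Proof & Setting & Argument\\
\midrule
\cite{BR14} & any order, scalar stages & threshold at every stage\\
\cite[Theorem 4.1]{DBJ} & system \eqref{eq:sys}, boxes & threshold and continuation at every stage\\
\cite[Theorem 12]{Lanza} & any order, normal form, balls & CBF theorem and two auxiliary lemmas\\
\cite[Theorem 1]{BGM} & first order, scalar gain, balls & threshold and last crossing time\\
Theorem \ref{th:main} & system \eqref{eq:sys}, boxes & integration of \eqref{eq:energy}\\
\bottomrule
\end{tabular}
\end{table}

A threshold proof has to show that the feedback dominates the remainder near the boundary. For this it needs a pointwise bound on the remainder, a lower bound on the feedback, and an invariance argument for the resulting sublevel set. Inequality \eqref{eq:energy} holds throughout $\Omega$ and needs none of the three, which is also why unbounded disturbances cost nothing extra. Moreover, the formulas \eqref{eq:inv} have no singularities, so no distance from the boundary has to be computed. The closest estimate to \eqref{eq:energy} among these works is the linear CBF inequality of \cite[Theorem 11]{Lanza}, which is stated on compact subsets of the controller's domain.

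The proof also closes two gaps in \cite{DBJ}. There, $x_{k+1}$ is replaced by $r_{k+1}$ in the derivative of the Lyapunov function, and boundedness of $\dot r_k$ is inferred from boundedness of $r_k$. Here the difference $x_{k+1}-r_{k+1}$ is kept in $\Phi_k$, and the induction controls $\dot r_k$.

\section{Conclusion and Future Work}

Under Assumptions \ref{as:lip} and \ref{as:pd}, the componentwise STT feedback solves the T-RAS task from every initial state strictly inside the tube and the funnels. One energy inequality, applied stage by stage, proves this for all square-integrable disturbances.

The bound obtained for the input depends on the unknown dynamics, so the argument does not address prescribed input limits. It also uses square, sign-definite gain matrices. We leave open whether comparably short arguments exist for input-constrained or underactuated systems.

\appendix
\refstepcounter{section}
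\subsection*{Appendix A. Bounds that are uniform in time}

The T-RAS task needs no bound beyond $t_c$. The proof in \cite{DBJ} nevertheless asserts a time-independent bound on $\varepsilon_k$, and the other works in Table \ref{tab:comp} obtain uniform margins. Such a bound follows by keeping half of the negative term in \eqref{eq:energy}.

\begin{lemma}
In the setting of Remark \ref{rem:global}, suppose also that all $\Gamma(t)$ lie in one compact subset of $\Y$, that the widths $\gamma_{i,U}-\gamma_{i,L}$ have a positive lower bound, and that $\dot\gamma_{i,L}$, $\dot\gamma_{i,U}$ and $w_k$ are bounded. Then $x$, $u$ and all $\varepsilon_k$ are bounded on $[0,\infty)$.
\end{lemma}

\begin{proof}
The matrices $D_k$, $D_k^{-1}$ and $\dot D_k$ are now bounded on $[0,\infty)$. With $d_k=\sup_t\norm{D_k(t)}$, formula \eqref{eq:inv} gives $\norm{v}\ge2\norm{\varepsilon_k}/d_k$. The first inequality in \eqref{eq:energy} then yields
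\[
\frac{d}{dt}\norm{\varepsilon_k}^2\le\frac{\norm{\Phi_k}^2}{c_k}-c_k\norm{v}^2\le\frac{\norm{\Phi_k}^2}{c_k}-\frac{4c_k}{d_k^2}\norm{\varepsilon_k}^2.
\]
By Gr\"onwall's inequality, $\varepsilon_k$ is bounded whenever $\Phi_k\in L^\infty$. Step $(iii)$ now applies on $[0,\infty)$ with $L^\infty$ in place of $L^2$. Its bounds on $\xi_k$, $r_{k+1}$ and $\dot r_{k+1}$ are uniform in time, because $\xi_k$ and $r_{k+1}$ are each $D_k^{-1}$ times a smooth function of $\varepsilon_k$ alone.
\end{proof}

\end{document}
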